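# Exact Uniform Error in the Estimation of a Mixed Fractional Derivative of a Distribution Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, in the uniform norm, the mixed Riemann–Liouville derivative of order $(\alpha,\dots,\alpha)$ of a $d$-variate distribution function with bounded density. The empirical estimate is unbounded above, but its downward error is finite. We find the asymptotics of this error, with the exact constant, for all $d$ and all $\alpha\in[1/2,1)$.

The same constant gives a sharp detection boundary and, at $\alpha=1/2$, the minimax risk over all estimates. It involves the least concave majorant of the distribution function of a largest uniform spacing. It is strictly smaller than the constant given by the union bound when $\alpha=1/2$, $d\ge2$, and when $\alpha>1/2$, $d\ge3$.

*Key words and phrases:* mixed fractional derivative, empirical distribution function, uniform norm, exact minimax constant, logarithmically correlated field, generalized random energy model.

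*Mathematics Subject Classification:* primary 62G05, 60G70; secondary 62G10, 26A33.

## 1. Notation. Statement of the problem.

Fractional derivatives of a distribution function occur in inverse problems of Abel type, such as Wicksell's problem [10]; for the calculus itself see [16]. Ostrovsky and Sirota [15] studied their empirical estimate for orders below $1/2$, in one and two dimensions, at a point and in $L_q$. They set the uniform norm aside, since the estimate has a pole at every observation. All the poles point in the same direction, however, and this leaves a question.

**How far below the true mixed derivative can the empirical one fall, and how small can the uniform error of any estimate be, when the order is 1/2 or more?**

Theorem 4.1 answers the first part with the exact constant. Theorem 5.1 answers the second, with the exact constant at order $1/2$ and up to a constant factor above $1/2$. For example, for bivariate densities bounded by $A>1$ and the order $(1/2,1/2)$, the minimax uniform risk is asymptotic to

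$$
\frac{2+4\sqrt2}{3\pi}\sqrt{1-\frac1{\sqrt2}}\;\sqrt{\frac{A\ln^3n}{n}}\approx0.4397\sqrt{\frac{A\ln^3n}{n}}. \tag{1.1}
$$

The order $1/2$ at a fixed point of the line is treated in [9], [10]. Exact constants in the uniform norm are known for isotropic and anisotropic Hölder classes [2], [5], [12], [13]. There the error decorrelates at a single scale, and a union bound gives the right constant. For mixed derivatives this fails, and we know of no earlier exact constant.

The concave majorant in our answer comes from Derrida's generalized random energy model; see Bovier and Kurkova [4]. The closest probabilistic work is that of Bolthausen and Kistler [3], on a Gaussian version of this model with finitely many blocks and no tree structure. We borrow from this theory the union bound along a chain of scales and the truncated second moment, the latter in the form used in [1]. Proving lower bounds by mixing over alternatives is Ingster's method [11].

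We now give the details. Let $\xi_1,\dots,\xi_n$ be independent points of $[0,1]^d$ with distribution function $F$ and density $f$. Let $\mathcal F_A$ be the set of densities on $[0,1]^d$ bounded by $A$. Put $K(t)=(t_1\cdots t_d)^{-\alpha}$ if all $t_i>0$, and $K(t)=0$ otherwise. Put also $K_x(t)=K(x-t)$ and $\Gamma_0=\Gamma(1-\alpha)^d$. The mixed derivative and its empirical estimate are

$$
F^{(\alpha)}(x)=\frac1{\Gamma_0}\int K_xf\,dt,\qquad F_{\alpha,n}(x)=\frac1{n\Gamma_0}\sum_{j=1}^nK_x(\xi_j),\qquad x\in[0,1]^d. \tag{1.2}
$$

In [15] this construction is applied to the reliability function.

Except in Theorem 5.1.C, we assume $1/2\le\alpha<1$. Write $m=\ln n$, $p=1/\alpha$, $|u|=\sum u_i$ and $u^*=\max u_i$. Define two numbers $b,c$ and a probability measure $\mu$ as follows.

| | $b$ | $c$ | $\mu$ is uniform on |
|---|---|---|---|
| $\alpha=1/2$ | $d$ | $1/2$ | $\{u\in\mathbb R_+^d:\sum u_i\le1\}$ |
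| $\alpha>1/2$ | $d-1$ | $-\Gamma(1-p)$ | $\{u\in\mathbb R_+^d:\sum u_i=1\}$ |

By inclusion and exclusion, with the convention $z_+^0=1\{z>0\}$,

$$
W(s):=\mu(u^*\le s)=\sum_{k=0}^d(-1)^k\binom dk(1-ks)_+^b. \tag{1.3}
$$

For $\alpha>1/2$ this is the law of the largest of $d$ uniform spacings [7].

Let $s^*$ be the largest maximizer of $W(s)/s$ on $(0,1]$. If $b\le1$, then $s^*=1$. If $b\ge2$, then $W'(s)$ is proportional to the volume of the section $u_1=s$ of the convex set $\{u\in\operatorname{supp}\mu:u_1=u^*\}$. By the Brunn–Minkowski theorem $W'$ is unimodal, and $W'(1)=0$, so $s^*<1$. In both cases the least concave majorant $\hat W$ of $W$ on $[0,1]$ is linear on $[0,s^*]$ and equals $W$ on $[s^*,1]$. Put

$$
J=\int_0^1\hat W'(s)^\alpha ds=(s^*)^{1-\alpha}W(s^*)^\alpha+\int_{s^*}^1W'(s)^\alpha ds, \tag{1.4}
$$

$$
\kappa=\Big(\frac c\alpha\Big)^\alpha\Big(\frac d{1-\alpha}\Big)^{1-\alpha}J,\qquad
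r_n=\frac1{\Gamma_0}\Big(\frac mn\Big)^{1-\alpha}\Big(\frac{m^b}{b!}\Big)^\alpha. \tag{1.5}
$$

For $\alpha=1/2$ we have $\kappa=\sqrt{2d}\,J$.

**Example.** Let $d=2$ and $\alpha=1/2$. Then $W(s)=2s^2$ for $s\le1/2$ and $W(s)=1-2(1-s)^2$ for $s\ge1/2$. Hence $s^*=1/\sqrt2$ and $J=\frac13(4+\sqrt2)\sqrt{1-s^*}$. The quantity (1.1) is $\kappa\sqrt A\,r_n$.

## 2. Estimates at a single point.

Put

$$
Ph=\int hf\,dt,\qquad X(h)=\sum_{j=1}^n\big(Ph-h(\xi_j)\big),\qquad \theta=\Big(\frac{b!}{n\,m^{b-1}}\Big)^\alpha .
$$

Then $n\theta^2=O(1)$, $r_n=m/(n\theta\Gamma_0)$, and

$$
F^{(\alpha)}(x)-F_{\alpha,n}(x)=r_n\,X(\theta K_x)/m. \tag{2.1}
$$

For $t\in(0,1]^d$ define $u(t)$ by $t_i=n^{-u_i(t)}$. We use the nonnegative functions

$$
\Phi(z)=e^{-z}-1+z,\qquad \Psi(z)=z(1-e^{-z})-\Phi(z).
$$

Constants $C$ do not depend on $n$. All $O$, $o$ and $o_P$ terms are uniform in $f\in\mathcal F_A$ and in the spatial variables.

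**Lemma 2.1.** *Let $\psi$ be continuous on $[0,\infty)$, with $|\psi(z)|\le C\min(z,z^2)$. Put $I(\psi)=\int_0^\infty\psi(v^{-\alpha})dv$ if $\alpha>1/2$. If $\alpha=1/2$, assume that $I(\psi):=\lim_{z\to0}\psi(z)/z^2$ exists. Then for every Borel set $S$ with $\mu(\partial S)=0$,*

$$
\frac nm\int_{(0,1]^d}\psi(\theta K(t))\,1\{u(t)\in S\}\,dt\to I(\psi)\,\mu(S). \tag{2.2}
$$

**Proof.** Under Lebesgue measure, $w=t_1\cdots t_d$ has density $\ln^{d-1}(1/w)/(d-1)!$. The direction $\omega=u/|u|$ is independent of $w$ and is uniform on $\{|u|=1\}$. Put $q(\lambda)=\mathbf P(\lambda\omega\in S)$.

If $\alpha>1/2$, substitute $w=\theta^pv$. The left side of (2.2) becomes

$$
\int_0^{\theta^{-p}}\psi(v^{-\alpha})\lambda^{d-1}q(\lambda)\,dv,\qquad \lambda=m^{-1}\ln(1/w).
$$

Here $\lambda\to1$ for each $v$, and $\lambda\le C(1+|\ln v|)$. Dominated convergence applies.

If $\alpha=1/2$, substitute $w=n^{-\lambda}$. The left side becomes

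$$
d\int_0^\infty z^{-2}\psi(z)\,\lambda^{d-1}q(\lambda)\,d\lambda,\qquad z=\theta n^{\lambda/2}.
$$

Here $z\to0$ for $\lambda<1$, $z\to\infty$ for $\lambda>1$, and $z^{-2}|\psi(z)|\le C\min(1,1/z)$. Dominated convergence applies again. $\square$

For $\tau>0$, the integral $\int_0^\infty\Phi(z)z^{-p-1}dz=\Gamma(-p)$ (when $p<2$) and differentiation in $\tau$ give

$$
I\big(\Phi(\tau z)\big)=c\tau^p,\qquad I\big(z(1-e^{-\tau z})\big)=pc\tau^{p-1},\qquad I\big(\Psi(\tau z)\big)=(p-1)c\tau^p. \tag{2.3}
$$

For $B>0$ the lemma also gives, with integrals over $(0,1]^d$,

$$
n\int\min(\theta K,B)^2=O(m),\qquad \frac nm\int(\theta K-B)_+\to\varepsilon_B. \tag{2.4}
$$

Here $\varepsilon_B=0$ if $\alpha=1/2$, and $\varepsilon_B=\frac\alpha{1-\alpha}B^{1-p}$ otherwise. Finally, $\min(\theta K,1)^2\le\theta^p/(t_1\cdots t_d)$. So for every interval $E\subset(0,1]$ and every $i$,

$$
n\int\min(\theta K,1)^2\,1\{u^*(t)\le2,\ t_i\in E\}\,dt\le Cm\int_E\frac{ds}s. \tag{2.5}
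$$

**Lemma 2.2.**

**A.** *If $|h|\le C\theta K_x$, then $\mathbf E|X(h)|=o(m)$.*

**B.** *If $h$ is integrable and bounded below, then $\mathbf Ee^{X(h)}\le\exp(nP\Phi(h))$.*

**C.** *Let $\mathcal H$ consist of at most $n^C$ functions with $|h|\le C$, and let $\max_{\mathcal H}n\int h^2=o(m)$. Then $\max_{\mathcal H}|X(h)|=o_P(m)$.*

**Proof.** For A, split $h$ according to whether $\theta K_x\le2B$. By (2.4), the first part contributes a variance $O(m)$. The second contributes at most $C(\varepsilon_B+o(1))m$ to the absolute mean, with $C$ independent of $B$. Let $B\to\infty$.

Part B follows from $\ln Pe^{-h}\le Pe^{-h}-1$.

For C, part B gives $\mathbf Ee^{\pm\lambda X(h)}\le e^{o(m)}$ for each fixed $\lambda$. Hence $\mathbf P(\max|X(h)|>\eta m)\le n^{C-\lambda\eta+o(1)}$. Take $\lambda$ large. $\square$

## 3. Perturbations that the sample cannot detect.

Choose a partition $0=s_0<s_1=s^*<\dots<s_\ell=1$. Let $\Delta$ be its largest step after the first, with $\Delta=0$ if $s^*=1$. Put $W_k=W(s_k)-W(s_{k-1})>0$, and define $\tau_k$ by

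$$
(p-1)cA\,\tau_k^p\,W_k=d\,(s_k-s_{k-1}). \tag{3.1}
$$

Since $W(s_k)=\hat W(s_k)$ and $\hat W$ is concave, $\tau_1\le\dots\le\tau_\ell$. Moreover,

$$
pcA\sum_k\tau_k^{p-1}W_k=\frac{\kappa A^\alpha}J\sum_kW_k^\alpha(s_k-s_{k-1})^{1-\alpha}\to\kappa A^\alpha\qquad(\Delta\to0). \tag{3.2}
$$

For $0<\delta<1/2$, cut the set $\{u^*\le1+\delta\}$ at the levels $u^*=s_1,\dots,s_{\ell-1}$, assigning each cut to the lower piece. Call the pieces $S_1,\dots,S_\ell$. Then $\mu(S_k)=W_k$ and $\mu(\partial S_k)=0$.

A *profile* is a function $\tau(u)$ that takes positive constant values on finitely many disjoint boxes $\prod(a_i,a_i']$ and vanishes elsewhere. We require $0<a_i<a_i'\le2$, and that the boxes have $\mu$-null boundaries. The profile is *interior* if $\alpha=1/2$ and $\sum a_i'<1$ for every box. It is *admissible* if for some $\varepsilon>0$ and all $\sigma\in\mathbb R_+^d$,

$$
H(\sigma):=(p-1)cA\int_{u\le\sigma}\tau^p\,d\mu\le(1-\varepsilon)|\sigma|. \tag{3.3}
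$$

Inequalities between vectors are coordinatewise. The *value* of a profile is $\operatorname{val}(\tau)=pcA\int\tau^{p-1}d\mu$.

**Lemma 3.1.** *There are admissible profiles with value arbitrarily close to $\kappa A^\alpha$. If $\alpha=1/2$, they can be chosen interior.*

**Proof.** Start from the function $\tau$ equal to $\tau_k$ on $S_k$, and put $H_*(s)=H(s,\dots,s)$. By (3.1), $H_*(s_k)=ds_k$. For $s\le s^*$ we have $H_*(s)=ds^*W(s)/W(s^*)\le ds$. For $s>s^*$ we have $H_*(s)\le d(s+\Delta)$. Thus $H_*(s)\le ds(1+\Delta/s^*)$ for all $s$.

Split the domain of integration according to which coordinate of $u$ is largest. Both $\tau$ and $\mu$ are symmetric, so

$$
H(\sigma)\le\sum_{i=1}^d(p-1)cA\int_{u_i=u^*\le\sigma_i}\tau^pd\mu=\frac1d\sum_{i=1}^dH_*(\sigma_i)\le\Big(1+\frac\Delta{s^*}\Big)|\sigma|.
$$

Divide $\tau$ by a constant slightly greater than $1+\Delta/s^*$. Then set it equal to zero outside a finite union of boxes of the required kind, of nearly full $\mu$-measure. The claim follows from (3.2). $\square$

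Fix an admissible profile $\tau$ and a closed cube $Q\subset(0,1)^d$. For $x\in Q$ and $f\in\mathcal F_A$ put

$$
\gamma_x(t)=\pm\,\tau(u(x-t))\,\theta K_x(t),\qquad f_x=\frac{fe^{-\gamma_x}}{Pe^{-\gamma_x}}. \tag{3.4}
$$

The minus sign is allowed only for an interior profile, for which $\|\gamma_x\|_\infty\to0$. Let $\mathbf P_x$ be the law of a sample from $f_x$. The symbols $P$ and $X$ continue to refer to $f$.

**Proposition 3.2.**

**A.** *If $|h|\le C\theta K_x$, then $\mathbf E_xX(h)=nP\big(h(1-e^{-\gamma_x})\big)+o(1)$. Under $\mathbf P_x$, we have $X(h)-\mathbf E_xX(h)=o_P(m)$.*

**B.** *The total variation distance between $|Q|^{-1}\int_Q\mathbf P_x\,dx$ and the law $\mathbf P$ of a sample from $f$ tends to zero, uniformly in $f\in\mathcal F_A$.*

**Proof.** Let $a>0$ be the smallest endpoint $a_i$ of any box of the profile. Then $\gamma_x$ vanishes unless $0<x_i-t_i<n^{-a}$ for all $i$. Hence

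$$
\int|\gamma_x|\le C\theta n^{-a(1-\alpha)},\qquad n\theta\int|\gamma_x|\to0. \tag{3.5}
$$

Now $\mathbf E_xX(h)=nPh-nP(he^{-\gamma_x})/Pe^{-\gamma_x}$ and $P|h|\le C\theta$, so (3.5) gives the first claim in A. The second is Lemma 2.2.A, applied to the density $f_x\le2A$.

For B, write $\Lambda(h)=\ln\mathbf Ee^{X(h)}$. For all the functions $h$ to which $\Lambda$ is applied below, (3.5) gives

$$
\Lambda(h)=nP\Phi(h)+O\big(n(P|h|)^2\big)=nP\Phi(h)+o(1). \tag{3.6}
$$

The likelihood ratio of $\mathbf P_x$ with respect to $\mathbf P$ is $L_x=\exp(X(\gamma_x)-\Lambda(\gamma_x))$.

Fix a small irrational $\eta>0$ and let $\Sigma=(\eta\mathbb N\cap(0,3])^d$. For $\sigma\in\Sigma$, let $\gamma_x^\sigma$ be the restriction of $\gamma_x$ to $\{u(x-t)\le\sigma\}$. Consider the event

$$
G_x=\Big\{X(\gamma_x^\sigma)\le nP\big(\gamma_x^\sigma(1-e^{-\gamma_x^\sigma})\big)+\eta m\ \text{ for all }\sigma\in\Sigma\Big\}.
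$$

By A, $\mathbf P_x(G_x)\to1$. So $\tilde L=|Q|^{-1}\int_QL_x1_{G_x}dx$ has mean tending to 1. It suffices to prove $\limsup\mathbf E\tilde L^2\le1$. Then $\tilde L\to1$ in $L_2$, and the full mixture likelihood ratio, which dominates $\tilde L$ and has mean 1, tends to 1 in $L_1$.

If $|x_i-y_i|>n^{-a}$ for some $i$, then $\gamma_x$ and $\gamma_y$ have disjoint supports. By (3.6), $\mathbf EL_xL_y=1+o(1)$.

For any other pair, put $\rho_i=\min\big(2,\ m^{-1}\ln(1/|x_i-y_i|)\big)\ge a$. Choose $\sigma\in\Sigma$ with $\rho_i+\eta\le\sigma_i<\rho_i+2\eta$, and write $\gamma_y=\gamma_y^\sigma+\gamma'$. On $G_y$, replace $X(\gamma_y^\sigma)$ in $L_y$ by its upper bound. Then use (3.6) and the identity

$$
\Phi(z+z')-\Phi(z)-\Phi(z')=(1-e^{-z})(1-e^{-z'}).
$$

The result is

$$
\ln\mathbf E\big[L_xL_y1_{G_y}\big]\le nP\Psi(\gamma_y^\sigma)+\eta m+nP\big[(1-e^{-\gamma_x})(1-e^{-\gamma'})\big]+o(1). \tag{3.7}
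$$

By Lemma 2.1 and (2.3), the first term is at most $m(H(\sigma)+o(1))$. This holds also with the minus sign in (3.4), since $\Psi(-z)\sim\Psi(z)$ as $z\to0$.

The third term is $o(1)$. Indeed, if $\gamma'(t)\ne0$, then $\sigma_i<u_i(y-t)\le2$ for some $i$. For this $i$ we have $\rho_i<2$, and therefore

$$
0<y_i-t_i<n^{-\eta}|x_i-y_i|.
$$

If also $\gamma_x(t)\ne0$, then $x_i>y_i$, and $x_i-t_i$ lies in an interval $E$ with $\int_Eds/s\le n^{-\eta}$. We have $|1-e^{-\gamma_x}|\le C\min(\theta K_x,1)$, and similarly for $\gamma'$. The Cauchy–Schwarz inequality, (2.4) and (2.5) now bound the third term by $Cmn^{-\eta/2}$.

The pairs $(x,y)$ that lead to a given $\sigma$ have measure at most $Cn^{-|\sigma|+2d\eta}$, and $|\sigma|\ge da$. By (3.3) and (3.7), they contribute to $\mathbf E\tilde L^2$ at most

$$
n^{H(\sigma)-|\sigma|+(2d+1)\eta+o(1)}\le n^{-\varepsilon da+(2d+1)\eta+o(1)}.
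$$

For small $\eta$ this tends to zero, and $\Sigma$ is finite. $\square$

## 4. Main result: the downward error in the uniform norm.

**Theorem 4.1.** *Let $d\ge1$ and $1/2\le\alpha<1$.*

**A.** *Uniformly in $f\in\mathcal F_A$,*

$$
\sup_x\big(F^{(\alpha)}(x)-F_{\alpha,n}(x)\big)\le\big(\kappa A^\alpha+o_P(1)\big)r_n.
$$

**B.** *If $f$ is continuous on $[0,1]^d$ and $A=\max f$, then*

$$
r_n^{-1}\sup_x\big(F^{(\alpha)}(x)-F_{\alpha,n}(x)\big)\to\kappa A^\alpha\quad\text{in probability.}
$$

**Proof.** Fix $B\ge1$ and put $g_x=\min(\theta K_x,B)$. By (2.4),

$$
X(\theta K_x)\le X(g_x)+(A\varepsilon_B+o(1))m.
$$

Since $B$ is arbitrary, (2.1) reduces part A to the bound

$$
\sup_xX(g_x)\le\big(\kappa A^\alpha+o_P(1)\big)m. \tag{4.1}
$$

*Step 1. Passage to a grid.* Let $\mathcal X$ be the grid of mesh $1/N$ in $[0,1]^d$, where $N=2^\nu\in[n^4,2n^4)$. Let $y\in\mathcal X$ be nearest to $x$, and let $D_y$ be the set of $t$ with $|t_i-y_i|\le n^{-2}$ for some $i$. Outside $D_y$ we have $K_x=(1+O(n^{-2}))K_y$. Hence $|g_x-g_y|\le B1_{D_y}+CBn^{-2}$, and

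$$
|X(g_x)-X(g_y)|\le B|X(1_{D_y})|+CB/n. \tag{4.2}
$$

By Lemma 2.2.C, it is enough to prove (4.1) for $x\in\mathcal X$.

*Step 2. A union bound at each scale.* Take $s_k$, $\tau_k$, $\delta$ and $S_k$ from Section 3. Put

$$
g_{k,x}(t)=g_x(t)\,1\{u(x-t)\in S_k\},\qquad h_{k,x}=\sum_{l\le k}\tau_l\,g_{l,x}.
$$

The remainder $g_x-\sum_kg_{k,x}$ is supported where $u^*(x-t)>1+\delta$. By Lemmas 2.1 and 2.2.C, it contributes $o_P(m)$ uniformly on $\mathcal X$.

Let $\mathcal X_k$ be a grid of mesh at most $n^{-s_k-2\delta}$ with $O(n^{d(s_k+2\delta)})$ points. By Lemma 2.2.B, Lemma 2.1 and (2.3),

$$
\ln\mathbf Ee^{X(h_{k,y})}\le m\Big(cA\sum_{l\le k}\tau_l^pW_l+o(1)\Big).
$$

Markov's inequality and a union bound give

$$
\max_{y\in\mathcal X_k}X(h_{k,y})\le m\Big(cA\sum_{l\le k}\tau_l^pW_l+ds_k+2d\delta+o_P(1)\Big). \tag{4.3}
$$

Now let $y\in\mathcal X_k$ be nearest to $x\in\mathcal X$. On the support of $h_{k,x}$, every $x_i-t_i$ is at least $n^{-s_k-\delta}$, and likewise for $y$. So on the union of the two supports,

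$$
\frac{y_i-t_i}{x_i-t_i}=1+O(n^{-\delta})\quad\text{for all }i.
$$

It follows that $|h_{k,x}-h_{k,y}|\le Cn^{-\delta}g_x$, except where $u^*(x-t)$ lies within $O(n^{-\delta})$ of one of $s_1,\dots,s_{\ell-1},1+\delta$. On this exceptional set the difference is at most $Cg_x$.

These levels are not atoms of $W$, so Lemma 2.1 gives $n\int(h_{k,x}-h_{k,y})^2=o(m)$. By Lemma 2.2.C, the bound (4.3) holds for the maximum over $\mathcal X$ as well.

*Step 3. Summation over scales.* With the convention $\tau_{\ell+1}^{-1}=0$,

$$
\sum_kg_{k,x}=\sum_k\big(\tau_k^{-1}-\tau_{k+1}^{-1}\big)h_{k,x},
$$

and the coefficients are nonnegative. Insert (4.3), sum by parts, and use (3.1):

$$
\begin{aligned}
\frac1m\max_{x\in\mathcal X}X(g_x)&\le\sum_k\Big(cA\tau_k^{p-1}W_k+\frac{d(s_k-s_{k-1})}{\tau_k}\Big)+\frac{2d\delta}{\tau_1}+o_P(1)\\
&=pcA\sum_k\tau_k^{p-1}W_k+\frac{2d\delta}{\tau_1}+o_P(1).
\end{aligned}
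$$

Let $\delta\to0$ and then $\Delta\to0$. By (3.2), this proves (4.1) and part A.

*Step 4. The lower bound.* Given $\eta>0$, choose $Q$ so that $f\ge(1-\eta)A$ on a neighbourhood of $Q$. Take an admissible profile and the plus sign in (3.4). By Proposition 3.2.A, Lemma 2.1 and (2.3),

$$
\mathbf E_xX(\theta K_x)\ge m\big((1-\eta)\operatorname{val}(\tau)+o(1)\big), \tag{4.4}
$$

and under $\mathbf P_x$ the variable $X(\theta K_x)$ is within $o_P(m)$ of this mean. Therefore the event

$$
\Big\{\sup_yX(\theta K_y)\ge(1-2\eta)\operatorname{val}(\tau)\,m\Big\}
$$

has probability tending to 1 under $\mathbf P_x$, uniformly in $x\in Q$. By Proposition 3.2.B, the same holds under $\mathbf P$. Lemma 3.1 completes the proof. $\square$

**Corollary 4.2.** *Let $f_0$ be a continuous density with maximum $A$, and let $A'>A$. Consider testing $f=f_0$ against*

$$
f\in\mathcal F_{A'},\qquad\sup_x\big(F_0^{(\alpha)}(x)-F^{(\alpha)}(x)\big)\ge\rho\,r_n.
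$$

**A.** *If $\rho>\rho'>\kappa A^\alpha$, the test that rejects when $\sup_x(F_0^{(\alpha)}-F_{\alpha,n})>\rho'r_n$ has both maximal error probabilities tending to zero.*

**B.** *If $\rho<\kappa A^\alpha$, then for every test the sum of the two maximal error probabilities is at least $1-o(1)$.*

**Proof.** In A, Theorem 4.1 controls the error under $f_0$. Under an alternative, apply Lemma 2.2.A at a point where the supremum is nearly attained.

In B, use the densities $f_x$ of Step 4, built from $f_0$. They lie in $\mathcal F_{A'}$ for large $n$. They belong to the alternative, because (2.1) gives

$$
F_0^{(\alpha)}(x)-F_x^{(\alpha)}(x)=r_n\,\mathbf E_xX(\theta K_x)/m,
$$

and (4.4) applies. Now use Proposition 3.2.B. $\square$

For Hölder classes, sharp results of this kind were obtained in [14].

**Remark 4.1.** A single union bound over $n^{d+o(1)}$ points would give the constant (1.5) with $J$ replaced by 1. It overlooks that the part of the error coming from $u^*\le s$ takes only about $n^{ds}$ essentially different values as $x$ moves.

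By Jensen's inequality, $J<1$ exactly when $s^*<1$, that is, when $b\ge2$. Hölder's inequality gives $J\le s^{1-\alpha}+(d(1-s)^b)^\alpha$ for every $s\in(0,1)$. So $J\to0$ as $d\to\infty$.

**Remark 4.2.** For $d=1$ and $\alpha=1/2$ we get $\kappa=\sqrt2$, the familiar constant for the maximum of a logarithmically correlated field. For $d=1$ and $\alpha>1/2$,

$$
\kappa r_n=\frac{\Gamma(2-1/\alpha)^\alpha}{\Gamma(2-\alpha)}\Big(\frac{\ln n}n\Big)^{1-\alpha}.
$$

For the uniform density, this exceeds the mass that the derivative loses on the largest empty interval by the factor $\Gamma(2-1/\alpha)^\alpha>1$.

## 5. Minimax error in the uniform norm.

For $A>1$ put

$$
R_n=\inf_T\sup_{f\in\mathcal F_A}\mathbf E\|T-F^{(\alpha)}\|_\infty,
$$

where $T$ ranges over all estimates. Define the truncated estimate

$$
\tilde F_{\alpha,n}(x)=\frac1{n\Gamma_0}\sum_{j=1}^n\min\big(K_x(\xi_j),M\big),
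$$

where $M=1/\theta$ if $\alpha\ge1/2$, and $M=\sqrt n/m^2$ if $\alpha<1/2$. It does not depend on $A$.

**Theorem 5.1.**

**A.** *If $\alpha=1/2$, then*

$$
R_n\sim\kappa\sqrt A\,r_n=J\sqrt{\frac{2A}{\pi^d(d-1)!}}\;\frac{(\ln n)^{(d+1)/2}}{\sqrt n}.
$$

**B.** *If $1/2<\alpha<1$, then $R_n\asymp n^{\alpha-1}(\ln n)^{1+\alpha(d-2)}$.*

**C.** *If $0<\alpha<1/2$, then $R_n=O(n^{-1/2})$.*

*In each case the upper bound is attained by $\tilde F_{\alpha,n}$.*

**Proof.**

*Upper bounds in A and B.* Take $B=1$ in Section 4. Then

$$
F^{(\alpha)}(x)-\tilde F_{\alpha,n}(x)=\frac{r_n}m\Big(X(g_x)+nP(\theta K_x-1)_+\Big).
$$

By (2.4), the last term in the bracket is $o(m)$ in case A and $O(m)$ in case B. Lemma 2.2.B and (2.4) bound $\mathbf Ee^{\pm X(g_y)}$ and $\mathbf Ee^{\pm X(1_{D_y})}$ by $n^C$. With (4.2), this gives

$$
\mathbf P\Big(\sup_x|X(g_x)|>(C+2\lambda)m\Big)\le n^{-\lambda}\qquad(\lambda>0). \tag{5.1}
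$$

The upper bound in B follows.

For $\alpha=1/2$ we have $I\big(\Phi(-\tau\min(z,1))\big)=\tau^2/2=c\tau^2$. Hence Steps 1–3 above apply equally to $-X$, and

$$
\sup_x|X(g_x)|\le(\kappa\sqrt A+o_P(1))m.
$$

By (5.1), this bound passes to expectations.

*Lower bound in B.* Use Corollary 4.2.B with $f_0\equiv1$ and $0<\rho<\kappa$. Given $T$, reject when $\|T-F_0^{(\alpha)}\|_\infty\ge\rho r_n/2$. By Markov's inequality, each error probability is at most $2/(\rho r_n)$ times the maximal risk of $T$. So $R_n\ge(\rho/4-o(1))r_n$.

*Lower bound in A.* The preceding argument loses a constant factor. To avoid this, we construct many well separated densities, each of which is related to the sample almost as the true density is.

Fix $1<A_0<A$ and a continuous density $f_0\le A_0$ that equals $A_0$ near some cube $Q$. Fix an interior admissible profile $\tau$, with $\sum a_i'\le1-\varepsilon$ for all its boxes. Take the plus sign in the definition of $\gamma_x$.

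*Step 1. The prior.* Let $N=2^\nu$ be as in Section 4. Let $\mathcal R$ be the family of all products of dyadic subintervals of $[0,1)$ of length at least $1/N$. For $\zeta\in\mathbb R^{\mathcal R}$ put

$$
U_\zeta=\sum_{R\in\mathcal R}\zeta_R1_R,\qquad f_\zeta=\frac{f_0e^{-U_\zeta}}{\int f_0e^{-U_\zeta}}.
$$

Under the prior $\Pi$, the $\zeta_R$ are independent and uniform on $[-n^{-\varepsilon/4},n^{-\varepsilon/4}]$. Each point lies in $(\nu+1)^d$ boxes. So $\|U_\zeta\|_\infty\to0$ uniformly on the support of $\Pi$, and there $f_\zeta\in\mathcal F_A$ for large $n$.

Put $\bar\gamma_x(t)=\gamma_x(\lfloor Nt\rfloor/N)$. The function $\gamma_x$ is a linear combination, with fixed coefficients, of boundedly many products $\theta\prod_i\phi_i(t_i)$, where

$$
\phi_i(t_i)=(x_i-t_i)^{-1/2}\,1\{n^{-a_i'}\le x_i-t_i<n^{-a_i}\}.
$$

The total variation of $\phi_i$ is at most $2n^{a_i'/2}$. After rounding, $\phi_i$ is a combination of indicators of intervals $[k/N,1)$, with coefficients whose absolute values sum to at most this variation. Each such interval is a disjoint union of at most $\nu+1$ dyadic intervals. Hence $\bar\gamma_x=U_{\beta(x)}$ for a vector $\beta(x)$, and

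$$
\sum_R|\beta_R(x)|\le Cm^dn^{-\varepsilon/2},\qquad\|\bar\gamma_x-\gamma_x\|_1\le Cn^{-4}. \tag{5.2}
$$

*Step 2. Approximate invariance.* Let $\mathbb Q$ be the joint law of $\zeta\sim\Pi$ and a sample $\xi$ from $f_\zeta$. Let $x$ be uniform on $Q$ and independent of $(\zeta,\xi)$. We claim that for either sign, the law of $(\zeta\pm\beta(x),\xi)$ is within $o(1)$ of $\mathbb Q$ in total variation.

Given $x$, the first bound in (5.2) shows that the law of $\zeta'=\zeta\pm\beta(x)$ is within $Cm^dn^{-\varepsilon/4}$ of $\Pi$. So, at a cost $o(1)$, we may suppose that $\zeta'\sim\Pi$ is independent of $x$, and that $\xi$ is drawn from the density proportional to $f_{\zeta'}e^{\pm\bar\gamma_x}$.

By the second bound in (5.2), we may replace $\bar\gamma_x$ by $\gamma_x$ at a further cost $O(n^{-3})$. Now average over $x$. Proposition 3.2.B, applied to $f_{\zeta'}$, proves the claim.

Fix $k$, and let $x_1,\dots,x_k$ be independent and uniform on $Q$. For $e\in\{-1,1\}^k$ put $\zeta^e=\zeta+\sum_je_j\beta(x_j)$. Markov kernels do not increase total variation distance. Applying the claim $k$ times therefore gives

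$$
\big\|\operatorname{Law}(\zeta^e,\xi)-\mathbb Q\big\|_{TV}\to0\quad\text{for every }e. \tag{5.3}
$$

*Step 3. Separation.* The density $f_{\zeta^e}$ equals $f_\zeta\exp(-\sum_je_j\bar\gamma_{x_j})$ divided by a constant. By (3.5) and (5.2), this constant is $1+o(r_n)$. We also have the following estimates.

- By Lemma 2.1, $\Gamma_0^{-1}\int K_x\gamma_x=r_n\big(\int\tau\,d\mu+o(1)\big)$.
- For $l\ne j$, averaging over $x_j$ gives $\mathbf E\int K_{x_j}\gamma_{x_l}\le C\sup_x\int\gamma_x=o(r_n)$.
- Since $K\in L_{3/2}((0,1]^d)$, Hölder's inequality and (5.2) give $\int K_y|\bar\gamma_x-\gamma_x|=O(n^{-4/3})$.

Moreover $\|\gamma_x\|_\infty\to0$, and $f_\zeta=A_0+o(1)$ near $Q$. Expanding the exponential, we obtain for all $e$ and $j$

$$
F_\zeta^{(\alpha)}(x_j)-F_{\zeta^e}^{(\alpha)}(x_j)=e_j\,r_n\Big(A_0\int\tau\,d\mu+o_P(1)\Big).
$$

Fix $\lambda<A_0\int\tau\,d\mu=(A_0/A)\operatorname{val}(\tau)$. With probability tending to 1, the $2^k$ functions $F^{(\alpha)}_{\zeta^e}$ are at mutual uniform distances greater than $2\lambda r_n$. An estimate $T(\xi)$ can then be within $\lambda r_n$ of at most one of them. By (5.3),

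$$
\mathbb Q\big(\|T-F_\zeta^{(\alpha)}\|_\infty\le\lambda r_n\big)\le2^{-k}+o(1),
$$

uniformly in $T$. Thus $\liminf R_n/r_n\ge(1-2^{-k})\lambda$. Let $k\to\infty$ and $A_0\to A$, and use Lemma 3.1.

*Proof of C.* This case is routine; compare the smoothing of pregaussian classes in [8]. Choose $2<q<1/\alpha$. The bias is at most $CM^{1-q}\int K^q=o(n^{-1/2})$, the integral being over $(0,1]^d$.

The functions $h_x=\min(K_x,M)$ satisfy $\|h_x-h_y\|_2\le C\|x-y\|_\infty^{1/2-\alpha}$. Chain along the dyadic grids of mesh $2^{-j}$, $j\le\nu$. Bernstein's maximal inequality gives

$$
\mathbf E\max_{\mathcal X}|X(h_x)|\le C\sum_{j=1}^\nu\Big(\sqrt{nj}\;2^{-j(1/2-\alpha)}+Mj\Big)\le C\sqrt n.
$$

The passage from $\mathcal X$ to the whole cube is as in (4.2), with $M$ in place of $B$. It costs $O(Mm)=o(\sqrt n)$ in expectation. $\square$

**Remark 5.1.** For $\alpha=1/2$ and any $\eta>0$, the proof shows that

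$$
\tilde F_{\alpha,n}\pm(1+\eta)\kappa\sqrt A\,r_n
$$

is a confidence band whose coverage tends to 1 uniformly over $\mathcal F_A$. For any band of half-width $(1-\eta)\kappa\sqrt A\,r_n$, whatever its centre, the worst-case coverage tends to 0.

**Remark 5.2.** With $r=1-\alpha$, the rate in part B is $n^{-r}(\ln n)^{(d-1)(1-r)+r}$. The same expression occurs in a different problem: it is the upper bound of Temlyakov and Ullrich [17] for entropy numbers and widths of classes with small mixed smoothness $r$.

## 6. Concluding remarks.

**A. Minimax constant above 1/2.** For $\alpha>1/2$, Theorem 4.1 and Corollary 4.2 have exact constants, but Theorem 5.1 gives only the order. The perturbations $\gamma_x$ are then not uniformly small, so the prior of Section 5 cannot absorb them. We have not found the exact minimax constant in this range.

**B. Unequal orders.** We have treated equal orders in all coordinates. For unequal orders we expect $d$ to be replaced by the number of coordinates of largest order, and $A$ by a weighted integral of $f$ over the remaining coordinates. This is not proved here.

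**C. The next term.** Let $\alpha=1/2$ and $d\ge2$, and let the density be uniform. Since $W$ is strictly concave on $[s^*,1]$, the analogy with inhomogeneous branching Brownian motion [6] suggests a negative relative correction of order $(\ln n)^{-2/3}$ in Theorem 4.1.B. This is a conjecture.
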